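# Covariate-powered multiple testing under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $m$ features are measured on two groups of subjects, and that each feature is tested for a difference between the groups. We would like to learn hypothesis weights from these same data without assuming anything about the dependence between features. The independent hypothesis weighting (IHW) method of Ignatiadis and Huber needs independent hypotheses, or at least independent folds. We remove this requirement. For each hypothesis we use matching to select a subsample containing almost all subjects. If the hypothesis is null, this subsample can be treated as an independent pilot study, although the p-value uses the full data. This gives finite sample control of the false discovery rate (FDR), or of the family-wise error rate (FWER), for any weight learner under any dependence. The learner may see small p-values and may adapt to the proportion of nulls. When the dependence happens to be weak, the procedure approaches the power of the Bayes oracle of the conditional two-groups model. In an example where its power tends to one, we show that both sample splitting with Bonferroni and all dependence-robust methods based only on p-values and covariates fail.

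## 1. Introduction

### 1.1. Motivation

Weighting can greatly increase the power of multiple testing [11]. The ideal source of weights is an independent replicate of the experiment. It may be analyzed in any way, and it leaves the p-values of the main study intact. Such a replicate is rarely available.

Ignatiadis and Huber [14], building on [16], found a substitute: they learn the weight of each hypothesis from other hypotheses. Their finite sample results rest on the fact that a null p-value is then independent of its own weight. This requires independence between hypotheses, which the later version [15] relaxes to independence between known folds. Features measured on the same subjects, such as genes, metabolites or diagnoses, often admit no such folds. Fithian and Lei [10, Section 7.3] identify adaptive weighting under dependence as a major gap in the literature.

Subjects, unlike features, often are independent. Splitting them into training and test sets is valid under any dependence between features, but it weakens every p-value [23]. Section 6.6 of [14] suggests that randomization along this axis may still be useful.

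We show that it can be done without changing the p-values. To test feature $i$, we discard a few subjects so that this feature looks like a fresh draw from its null distribution. The remaining subjects keep their true labels and all their measurements. We call them the *matched pilot* for hypothesis $i$. Our results are as follows.

* **Validity.** Weights learned from matched pilots control the FDR, or the FWER, in finite samples under arbitrary dependence (Theorem 1). This includes weights that adapt to the null proportion.
* **Power.** With $n$ subjects per group, it suffices to discard $O(\sqrt{n\log m})$ of them. We prove an oracle inequality (Theorem 2). Under weak dependence it yields the power of the oracle of [14], with no Benjamini–Yekutieli factor (Corollary 1). It also covers sparse signals (Corollary 2).
* **Separation.** Neither the p-values alone nor sample splitting with Bonferroni can reproduce these gains in general (Theorem 3).

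The main text treats permutation tests for discrete or binned features, with no distributional assumptions. Appendix A proves the same validity for ordinary t-tests with an unknown Gaussian covariance matrix.

### 1.2. Outline

Section 2 recalls the oracle and explains why hypothesis splitting fails under dependence. Section 3 gives our model and Section 4 the procedure. The results are stated in Section 5, compared with earlier work in Section 6, and proved in Section 7.

## 2. Multiple testing background

Hypotheses $H_1,\dots,H_m$ have p-values $P_i$ and covariates $X_i\in\mathcal X$. The nulls are indexed by $\mathscr H_0$. If a procedure makes $R$ rejections, of which $V$ are false, then $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$ and $\mathrm{FWER}=\mathbb P[V\ge1]$. We fix a level $\alpha\in(0,1)$.

### 2.1. The oracle of the conditional two-groups model

In this model the covariate has law $\mathbb P^X$. Given $X_i=x$, the hypothesis is null with probability $\pi_0(x)$, and $P_i$ has distribution function $F(\cdot\mid x)$. The oracle of [14, equation (6)] rejects when $P_i\le g(X_i)$, for the best threshold function $g$. The fraction of hypotheses it rejects is

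$$
\Pi(\alpha)=\sup_{g:\mathcal X\to[0,1]}\left\{\int F(g(x)\mid x)\,d\mathbb P^X\ :\ \int\pi_0\,g\,d\mathbb P^X\le\alpha\int F(g(x)\mid x)\,d\mathbb P^X\right\}.\tag{1}
$$

The weighted version of the Benjamini–Hochberg (BH) procedure [2] replaces $\pi_0$ by $1$. It therefore generally falls short of (1) even with the best weights.

### 2.2. Hypothesis splitting under dependence

Take $J$ independent uniform p-values and copy each one $s$ times. Let the covariate identify the block of copies, and spread each block evenly over the folds. Consider the learner that gives all weight to the block with the smallest p-value in the training folds. IHW-Bonferroni then rejects with probability $1-(1-\alpha/s)^J$. All hypotheses are null, yet the FWER and FDR tend to one as $J\to\infty$.

## 3. Two-sample model with arbitrary dependence

**Assumption 1 (Distributional setting).**

1. *The subjects $Z_{l,v}$, for $l\in\{0,1\}$ and $1\le v\le n$, are independent, with $Z_{l,v}\sim Q_l$. The covariates $X_1,\dots,X_m$ are fixed.*
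2. *Feature $i$ is a fixed function $c_i(Z)\in\{1,\dots,C\}$. Hypothesis $H_i$ states that $c_i(Z)$ has the same law under $Q_0$ and $Q_1$.*
3. *The p-value $P_i$ is a function of the $2\times C$ table of feature $i$ against group, and of an independent uniform variable $U_i$ for optional tie-breaking. It is a permutation p-value: at every sample size, it is super-uniform when any fixed list of feature values is dealt at random into two equal groups.*

The laws $Q_0,Q_1$ are otherwise arbitrary. In particular, the null features may have different joint distributions in the two groups.

Examples are Fisher's exact test and the exact trend test for genotypes. A continuous feature can be binned, with cut points that are fixed in advance or estimated from a few subjects set aside for that purpose. The record $Z$ may still contain the unbinned values and any other measurements.

Write $D$ for the dataset, including the $U_i$. Fix a pilot size $1\le k<n$ and put $h=n-k$. Let $D^\circ$ be an ordinary dataset with $k$ subjects per group from the same laws, with its own uniform variables. For any dataset $S$, let $P_j(S)$ be its $j$-th p-value, so that $P_j=P_j(D)$. All maps are assumed measurable.

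## 4. Data-driven weighting with matched pilots

### 4.1. Learners

Fix $\lambda\in[0,1)$ and define

$$\psi_j(S)=\frac{\mathbf 1\{P_j(S)>\lambda\}}{1-\lambda}.$$

A *learner* maps a dataset $S$ with $k$ subjects per group to weights $w(S)\in[0,\infty)^m$ and a probability measure $\nu(S)$ on $[1,m]$. It may use the covariates and an independent random seed. Its only constraint is the budget

$$\sum_{j=1}^m w_j(S)\,\psi_j(S)\le m.\tag{2}$$

For $\lambda=0$, the weights average at most one. For $\lambda>0$, (2) is an empirical version of the budget $\sum_j\pi_0(X_j)w_j\le m$, in the manner of [21, 25].

The measure $\nu$ is a forecast of the number of discoveries. As in [4], it enters through the shape function

$$\beta_\nu(r)=\int_{[1,r]}x\,d\nu(x).$$

The point mass $\nu=\delta_1$ gives Bonferroni, and $\nu(\{x\})\propto1/x$ on $\{1,\dots,m\}$ gives Benjamini–Yekutieli [3]. A point mass at a correct forecast gives the BH threshold.

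### 4.2. Matching

**Algorithm 1: The matched pilot $D^{(i)}$**

1. Pool the $2n$ values of feature $i$, ignoring the groups. Draw $2k$ of them at random without replacement, and arrange them in the order drawn as $(c'_{l,v})_{l\in\{0,1\},\,v\le k}$. Draw fresh uniforms $U'=(U'_1,\dots,U'_m)$. Call $\omega=(c',U')$ the *template*.
2. Repeat step 1 until the $i$-th p-value computed from the template exceeds $\lambda$.
3. Fill each position $(l,v)$ with the first unused subject of group $l$ whose $i$-th feature equals $c'_{l,v}$.
4. If a position cannot be filled, report failure. Otherwise, $D^{(i)}$ consists of the selected subjects and $U'$.

Given which values are drawn in step 1, they are dealt at random into two groups. Hence, whatever the data, each draw is accepted with probability at least $1-\lambda$.

### 4.3. The procedure

Fix $\eta\in[0,1)$. This fraction of the level is reserved for unweighted Bonferroni, to catch effects so strong that matching fails. Write $\alpha'=(1-\eta)\alpha$.

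**Algorithm 2: MPW (matched-pilot weighting)**

1. For each $i$, run Algorithm 1. On success, put $W_i=w_i(D^{(i)})$ and $\nu_i=\nu(D^{(i)})$, using the same learner seed for all $i$. On failure, put $W_i=0$ and $\nu_i=\delta_1$.
2. For $r\ge1$, define
$$\Delta_i(r)=\frac{\eta\alpha+\alpha'W_i\,\beta_{\nu_i}(r)}{m}.$$
3. Let $R$ be the largest $r\in\{1,\dots,m\}$ with $\#\{i:P_i\le\Delta_i(r)\}\ge r$. Reject the hypotheses with $P_i\le\Delta_i(R)$. If there is no such $r$, put $R=0$ and reject nothing.

The functions $\Delta_i$ are nondecreasing, so exactly $R$ hypotheses are rejected.

### 4.4. A specific learner

Validity will hold for every learner. For the power analysis we use the following empirical version of (1).

Let $\mathcal T\subset[0,1]^m$ be a finite set of threshold vectors, for example $t_j=g(X_j)$ with $g$ in a finite class. Put

$$N_S(t)=\sum_j\mathbf 1\{P_j(S)\le t_j\},\qquad V_S(t)=\sum_jt_j\,\psi_j(S).$$

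Let $b(r)=r$ for FDR control and $b(r)=1$ for FWER control. Fix $\zeta\in(0,1/6]$. A *candidate* is a pair $(t,r)$ with $t\in\mathcal T$ and $r$ in the grid $\{(1+\zeta)^j:j\ge0\}\cap[1,m]$. Its *slack* is

$$
\sigma_S(t,r)=\min\left\{\Big(\frac{N_S(t)}r\wedge2\Big)-1,\ \ 1-\Big(\frac{V_S(t)}{\alpha'b(r)}\wedge2\Big)\right\}.\tag{3}
$$

**Algorithm 3: The threshold learner**

1. Use the seed to draw $\tau\sim U[\zeta,2\zeta]$. Independently, list the candidates by decreasing $r$, in uniformly random order within each value of $r$.
2. Take the first candidate with $\sigma_S(t,r)\ge\tau$. Return $w=mt/(\alpha'b(r))$ and $\nu=\delta_{b(r)}$.
3. If there is no such candidate, return $w=0$ and $\nu=\delta_1$.

Positive slack implies (2). The random cutoff and ordering make different pilots choose the same candidate with high probability. This device comes from replicable learning [7].

## 5. Finite sample results

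The following lemma takes the place of Lemma 1 in [14]. It needs no independence between hypotheses.

**Lemma 1.** *Under Assumption 1, let $i\in\mathscr H_0$. On an enlarged probability space there is a dataset $\widetilde D^{(i)}$, equal to $D^{(i)}$ whenever matching succeeds, such that*

*(a) $\mathbb P[P_i\le u\mid\widetilde D^{(i)}]\le u$ for all $u\ge0$;*

*(b) $\mathbb E f(\widetilde D^{(i)})\le\mathbb E[f(D^\circ)\,\psi_i(D^\circ)]$ for every function $f\ge0$.*

*For $\lambda=0$, the dataset $\widetilde D^{(i)}$ has exactly the law of $D^\circ$.*

*Proof.* Let $\mathcal F$ be generated by the $2n$ values $c_i(Z_{l,v})$, by $U_i$, and by the accepted template $\omega$. Given $\mathcal F$, the subjects are independent, and each follows its law $Q_l$ conditioned on its observed value of $c_i$.

The selection in step 3 of Algorithm 1 is $\mathcal F$-measurable and uses no subject twice. So on success, given $\mathcal F$, the pilot subjects are independent with laws

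$$Q_l(\,\cdot\mid c_i=c'_{l,v}).$$

On failure, define $\widetilde D^{(i)}$ by drawing new subjects from these laws and attaching $U'$. Under $H_i$ the laws are almost surely well defined. In both cases, the law of $\widetilde D^{(i)}$ given $\mathcal F$ is $K(\omega,\cdot)$, where $K$ is the conditional law of $D^\circ$ given its $i$-th feature values and its uniforms.

Let $M_i$ be the pooled counts of feature $i$. The law of $\omega$ given the data depends only on $M_i$. Hence $\widetilde D^{(i)}$ and $P_i$ are independent given $M_i$. Under $H_i$, the p-value is super-uniform given $M_i$. This proves (a).

Let $\omega_0$ be a single draw of step 1, before acceptance. Under $H_i$ it consists of $2k$ distinct members of an i.i.d. sample, chosen independently of their values, and fresh uniforms. So $K(\omega_0,\cdot)$ averages to the law of $D^\circ$. Let $A$ be the event that $\omega_0$ is accepted, and write $Kf(\omega)=\int f\,dK(\omega,\cdot)$. Since $\mathbb P[A\mid M_i]\ge1-\lambda$,

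$$
\mathbb Ef(\widetilde D^{(i)})=\mathbb E\left[\frac{\mathbb E[Kf(\omega_0)\mathbf 1_A\mid M_i]}{\mathbb P[A\mid M_i]}\right]\le\frac{\mathbb E[Kf(\omega_0)\mathbf 1_A]}{1-\lambda}=\mathbb E[f(D^\circ)\psi_i(D^\circ)].
$$

For $\lambda=0$ the event $A$ has probability one, and equality holds. □

Part (b) solves the normalization problem. Each $W_i$ comes from a different pilot, so the realized weights obey no budget. But (b) compares all null pilots with the single dataset $D^\circ$, on which (2) holds.

### 5.1. MPW controls the FDR and the FWER

**Theorem 1.** *Under Assumption 1, for every learner satisfying (2) and all $m,n,k,\lambda,\eta$,*

$$\mathrm{FDR}_{\mathrm{MPW}}\le\alpha.$$

*If the learner always returns $\nu=\delta_1$, then $\mathrm{FWER}_{\mathrm{MPW}}\le\mathbb E[V]\le\alpha$.*

*Proof.* The argument is given in Section 7.1. □

The learner may build further covariates from the pilot, such as principal components, estimated networks or effect estimates. These need not be independent of the pilot's null p-values.

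### 5.2. MPW approaches the oracle

For the power results, assume that all probabilities $q_{i,l}(c)=Q_l(c_i=c)$ are at least $q>0$. We measure the strength of feature $i$ by

$$\kappa_i=n\max_l\sum_c\frac{(q_{i,1}(c)-q_{i,0}(c))^2}{q_{i,l}(c)}.$$

This is of the order of a chi-squared noncentrality parameter.

**Lemma 2.** *Under Assumption 1, suppose that $h^2q\ge4n\kappa_i$. Then, whether or not $H_i$ is null, every set $\mathcal B$ of datasets satisfies*

$$
\mathbb P[\text{matching fails for }i\text{, or }D^{(i)}\in\mathcal B]\le\frac{4C\,e^{-h^2q/(32n)}+e^{\kappa_i}\,\mathbb P[D^\circ\in\mathcal B]^{1/2}}{1-\lambda}.
$$

The proof is in Section 7.2. The lemma says that, under any dependence, a learner that is reliable enough on an ordinary pilot is also reliable on a matched pilot.

For Algorithm 3, write $\bar N(t)=\mathbb EN_{D^\circ}(t)$ and $\bar V(t)=\mathbb EV_{D^\circ}(t)$. Put $\alpha^*=(1-5\zeta)\alpha'$. The benchmark is

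$$R^*=\max\{\bar N(t):\ t\in\mathcal T,\ \bar V(t)\le\alpha^*\,b(\bar N(t))\}.\tag{4}$$

For FDR control, this is problem (1) over $\mathcal T$, with $k$ subjects per group, level $\alpha^*$, and $\mathbb E\psi_j(D^\circ)$ in place of $\pi_0(X_j)$.

For $\delta\in(0,1)$, call a pilot $S$ *typical* if, for all $t\in\mathcal T$,

$$|N_S(t)-\bar N(t)|\le\delta\,(\bar N(t)\vee R^*),\qquad|V_S(t)-\bar V(t)|\le\delta\,(\bar V(t)\vee\alpha'b(R^*)).$$

The parameter $\delta$ is used only in the analysis. Define

$$
\begin{aligned}
\varepsilon_i&=\mathbb P[P_i>\eta\alpha/m,\text{ and }D^{(i)}\text{ is missing or not typical}],\\
\gamma&=\mathbb P[N_D(t)<\bar N(t)-\tfrac\zeta4(\bar N(t)\vee R^*)\text{ for some }t\in\mathcal T].
\end{aligned}
$$

**Theorem 2.** *Suppose that $R^*\ge2$, and let $G=1+\log(2m/R^*)/\log(1+\zeta)$. Then MPW with Algorithm 3 satisfies*

$$
\mathbb P[R<(1-3\zeta)R^*]\le\gamma+\frac{4\delta G(1+\log|\mathcal T|)}{\zeta}+\frac4{\zeta R^*}\sum_{i=1}^m\varepsilon_i.\tag{5}
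$$

*Proof.* The argument is given in Section 7.3. □

We draw two consequences, proved in Section 7.4. In both, $m\to\infty$ with $C$ and $q$ fixed. The first uses the notion of weak dependence from [25]: empirical distribution functions converge.

**Corollary 1 (The two-groups oracle).** *Let $\mathcal X=[0,1)^p$. Suppose that:*

1. *For every dyadic cube $A$, every $u\in[0,1]$, and both $S=D$ and $S=D^\circ$,*
$$\frac1m\#\{i:X_i\in A,\ P_i(S)\le u\}\to\int_AF(u\mid x)\,d\mathbb P^X\quad\text{in probability}.$$
2. *Each $F(\cdot\mid x)$ is continuous and concave, with $F(0\mid x)=0$ and left derivative $\pi_0(x)$ at $1$. Some $g$ satisfies the constraint in (1) strictly.*
3. *The empirical distributions of the $\kappa_i$ are tight, and $h/\sqrt n\to\infty$.*

*For an integer $L\ge6$, take $\zeta=\eta=1-\lambda=1/L$. Let $\mathcal T$ come from the functions that are constant on dyadic cubes of side $2^{-L}$ and take values in $2^{-L}\mathbb Z\cap[0,1]$. Then, for every $\epsilon>0$ and every sufficiently large fixed $L$, the FDR version of MPW with Algorithm 3 satisfies*

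$$\mathbb P[R\ge(\Pi(\alpha)-\epsilon)\,m]\to1.$$

The derivative condition is the usual one for identifying $\pi_0$. If it fails, the result holds with that derivative in place of $\pi_0$ in (1).

**Corollary 2 (Sparse signals).** *Fix $\zeta,\eta,\lambda$ and $B>0$, with $\lambda=0$ for the FWER version. Suppose that:*

1. *The features can be divided into $d$ classes, each mutually independent under both $Q_0$ and $Q_1$. Neither $d$ nor the classes need be known.*
2. *Each feature has either $\kappa_i\le B\log m$ or $\mathbb P[P_i>\eta\alpha/m]\le m^{-2}$.*
3. *Additional subjects do not reduce power: $\mathbb EN_D(t)\ge\bar N(t)$ for all $t\in\mathcal T$.*
4. *$h=\lceil A\sqrt{n\log m}\rceil<n$, where $A^2q\ge\max(4B,64)$.*

*If $R^*/(d\log^5(m|\mathcal T|))\to\infty$, then MPW with Algorithm 3 satisfies $\mathbb P[R\ge(1-3\zeta)R^*]\to1$.*

Condition 1 holds for any dependency graph with degrees below $d$. Condition 3 holds, for example, for randomized one-sided Fisher tests with effects in the tested direction, since these tests are uniformly most powerful unbiased. For bounded $d$ and polynomially many candidates, a polylogarithmic number of discoveries is enough. Theorem 1 remains in force when the conditions of either corollary fail.

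### 5.3. P-values and sample splitting are not enough

Let $s\to\infty$. Take $J=s^s$ strata of $s$ independent binary features each, with the stratum as covariate, and let $n\ge s$. All features are Bernoulli$(1/2)$, except in one uniformly chosen stratum. There they are Bernoulli$(1/2-\theta)$ in group 0 and Bernoulli$(1/2+\theta)$ in group 1, where

$$4n\theta^2=\tfrac32\log s.$$

Let $P_i$ be the one-sided Fisher p-value. Power means the expected fraction of the $s$ signals that are rejected.

**Theorem 3.** *In this model:*

*(a) There is a learner for which MPW controls the FWER under Assumption 1 and has power tending to $1$.*

*(b) Consider any procedure that uses only the pairs $(P_i,X_i)$ and controls the FDR for every joint law with super-uniform null p-values. Its power is at most $\alpha+o(1)$.*

*(c) Consider any procedure that computes thresholds $t_j\ge0$ with $\sum_jt_j\le\alpha$ from the first $n_1$ subjects of each group, and compares $t_j$ with a valid p-value computed from feature $j$ on the remaining subjects. Its power tends to $0$, for every choice of the sequence $n_1$.*

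The proof is in Section 7.5.

## 6. Connection to previous and related approaches

### 6.1. Connection to IHW, SABHA and AdaPT

The finite sample guarantees of IHW [14] and AdaPT [20] use independence between hypotheses. The later IHW paper [15] allows arbitrary dependence within independent folds, with the Benjamini–Yekutieli factor in the case of the FDR. Durand [9] proves asymptotic validity and optimality for grouped hypotheses.

Budget (2) is the constraint of SABHA [21], whose FDR bound has an excess term that depends on the complexity of the weight class. Theorem 1 has no such term. In step 2 of Algorithm 1, conditioning on one large p-value is a size-bias coupling, a device familiar from Stein's method [13].

### 6.2. Connection to methods for dependent tests

The step-up rule and the integral argument in Section 7.1 are due to Blanchard and Roquain [4], who also studied null proportion adaptivity under dependence [5]. The rule can also be viewed as e-BH [27]. By Lemma 1(b), the $W_i$ are compound e-values in the sense of [17].

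The closest general framework is conditional calibration [10]. It permits a weight for $H_i$ that is a function of a statistic given which $P_i$ remains valid, provided the null weights meet a budget in expectation. The constructions there use a model for the dependence. Matched pilots supply such statistics, and the budget, without a model.

For Gaussian data, Westfall, Kropf and Finos [28] obtain FWER control with weights based on certain quadratic forms. Independent filtering [6] similarly uses statistics that ignore the group labels. Our learner sees the labels, so it can estimate where the signals are. More recently, Oh [22] treats learned weights by certifying a sufficient Gaussian dependence regime. Ghosh and Sarkar [12] obtain finite sample FDR control for Gaussian means using an independent estimate of the covariance.

### 6.3. Connection to data-splitting

Sample splitting [23] and Gaussian thinning [8] divide the information between learning and testing. Cross-screening [29] lets each half of the data play both roles, and data recycling [1] reuses screening data within the knockoff filter. In MPW each test uses all subjects and each learner uses almost all of them. Resampling data to mimic a target distribution appears in [26], for testing under distributional shift.

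MPW has costs. It needs subject-level data, it is randomized, and it runs the learner once per hypothesis. For sparse signals, our choice of $h$ gives a nearly full-sized pilot only when $n\gg\log m$. We make no claim of oracle power under strong dependence, and we have not evaluated the method by simulation.

## 7. Main proofs

### 7.1. Theorem 1: error control

Condition on the learner's seed. Fix $i\in\mathscr H_0$, and define $\widetilde\Delta_i$ as in Algorithm 2, using the learner's output on $\widetilde D^{(i)}$. Then $\Delta_i\le\widetilde\Delta_i$, because the two agree on success and $W_i=0$ on failure.

If $H_i$ is rejected, then $P_i\le\widetilde\Delta_i(z)$ for all $z\ge R$. Since $1/R=\int_R^\infty z^{-2}dz$,

$$\frac{\mathbf 1\{H_i\text{ rejected}\}}{R\vee1}\le\int_1^\infty\mathbf 1\{P_i\le\widetilde\Delta_i(z)\}\frac{dz}{z^2}.$$

By Fubini's theorem, $\int_1^\infty\beta_\nu(z)z^{-2}dz=1$ for every $\nu$. Conditioning on $\widetilde D^{(i)}$ and applying Lemma 1(a) gives

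$$\mathbb E\left[\frac{\mathbf 1\{H_i\text{ rejected}\}}{R\vee1}\right]\le\frac{\eta\alpha+\alpha'\,\mathbb Ew_i(\widetilde D^{(i)})}m.\tag{6}$$

By Lemma 1(b) and (2),

$$\sum_{i\in\mathscr H_0}\mathbb Ew_i(\widetilde D^{(i)})\le\mathbb E\sum_{i\in\mathscr H_0}w_i(D^\circ)\psi_i(D^\circ)\le m.$$

Summing (6) over the nulls yields $\mathrm{FDR}\le\eta\alpha+\alpha'=\alpha$.

If $\nu=\delta_1$ always, then $\widetilde\Delta_i$ is constant on $[1,\infty)$. Lemma 1(a) then bounds $\mathbb P[H_i\text{ rejected}]$ itself by the right side of (6). Summing gives $\mathbb E[V]\le\alpha$. □

### 7.2. Lemma 2: pilots under the alternative

Given the data, Algorithm 1 is its $\lambda=0$ version conditioned on an event of probability at least $1-\lambda$. It therefore suffices to treat $\lambda=0$.

Condition on the ordered positions drawn in step 1, which are independent of the data. The entries of $c'$ are then independent, each with law $q_{i,0}$ or $q_{i,1}$.

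*Failure.* Fix a group $l$ and a value $c$, and write $a=q_{i,l}(c)\ge q$. The number of available subjects is Binomial$(n,a)$. The number requested by the template is a sum of $k$ independent Bernoulli variables, with mean at most

$$ka+k|q_{i,1}(c)-q_{i,0}(c)|\le na-ha+\sqrt{n\kappa_ia}\le na-ha/2.$$

If demand exceeds supply, then either supply is below $na-ha/4$ or demand is above it. By the Chernoff and Bernstein inequalities, each event has probability at most

$$\exp\{-(ha/4)^2/(2na)\}\le e^{-h^2q/(32n)}.$$

A union bound over the $2C$ pairs $(l,c)$ gives the first term.

*Success.* The proof of Lemma 1 showed, without using $H_i$, that on success the pilot has conditional law $K(\omega,\cdot)$. Hence $\mathbb P[\text{success},\,D^{(i)}\in\mathcal B]\le\mathbb EK(\omega,\mathcal B)$.

Let $\omega^\circ$ consist of the $i$-th feature values and the uniforms of $D^\circ$. Let $\Lambda$ be the density of the law of $\omega$ with respect to that of $\omega^\circ$. Both laws are product measures, so

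$$\mathbb E\Lambda(\omega^\circ)^2\le(1+\kappa_i/n)^{2k}\le e^{2\kappa_i}.$$

The Cauchy–Schwarz inequality and $K^2\le K$ give

$$\mathbb EK(\omega,\mathcal B)=\mathbb E[\Lambda(\omega^\circ)K(\omega^\circ,\mathcal B)]\le e^{\kappa_i}\,\mathbb P[D^\circ\in\mathcal B]^{1/2}.\qquad\square$$

### 7.3. Theorem 2: the oracle inequality

Define $\bar\sigma$ by (3), with $\bar N,\bar V$ in place of $N_S,V_S$.

*Step 1: a good candidate exists.* Let $t^*$ attain (4), and let $r_0$ be the largest grid point not exceeding $R^*/(1+2\zeta)$. Then

$$r_0\ge\frac{R^*}{(1+\zeta)(1+2\zeta)}\ge(1-3\zeta)R^*\ge R^*/2.$$

We have $\bar N(t^*)\ge(1+2\zeta)r_0$ and

$$\bar V(t^*)\le(1-5\zeta)\alpha'b(R^*)\le(1-2\zeta)\alpha'b(r_0).$$

So $\bar\sigma(t^*,r_0)\ge2\zeta\ge\tau$. Let $(\bar t,\bar r)$ be the first listed candidate with $\bar\sigma\ge\tau$. It depends only on the seed, and $\bar r\ge r_0$.

*Step 2: typical pilots choose $(\bar t,\bar r)$.* Let $S$ be typical and let $r\ge r_0$. Write $x$ for either of the ratios $N_S(t)/r$ and $V_S(t)/(\alpha'b(r))$, and $\bar x$ for its population version. Since $R^*\le2r$, we have $|x-\bar x|\le\delta(\bar x\vee2)$. Considering the cases $\bar x\le2$ and $\bar x>2$ gives $|x\wedge2-\bar x\wedge2|\le2\delta$. Therefore $|\sigma_S-\bar\sigma|\le2\delta$ on the initial part of the list, where $r\ge r_0$.

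This part consists of at most $G$ blocks, one for each value of $r$. The $j$-th entry of a block strictly exceeds all earlier entries of that block with probability at most $1/j$. So the running maximum of $\bar\sigma$ takes at most $G(1+\log|\mathcal T|)$ distinct values in expectation. The probability that $\tau$ lies within $2\delta$ of one of them is at most the second term of (5).

Outside this event, the running maxima of $\sigma_S$ and $\bar\sigma$ first reach $\tau$ at the same position. All typical pilots then choose $(\bar t,\bar r)$.

*Step 3: counting rejections.* Outside the event defining $\gamma$, the inequalities $\bar N(\bar t)\ge(1+\zeta)\bar r$ and $R^*\le2\bar r$ imply

$$N_D(\bar t)\ge(1+\zeta/2)\bar r.$$

Call $i$ *bad* if the event defining $\varepsilon_i$ occurs. By Markov's inequality, there are at most $\zeta R^*/4\le\zeta\bar r/2$ bad indices, except with probability bounded by the last term of (5).

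Suppose that $i$ is not bad and $P_i\le\bar t_i$. Then either $P_i\le\eta\alpha/m$, or its pilot is typical and $\Delta_i(\lceil\bar r\rceil)=\eta\alpha/m+\bar t_i$. In both cases $P_i\le\Delta_i(\lceil\bar r\rceil)$. There are at least $\bar r$ such indices, hence at least $\lceil\bar r\rceil$. It follows that $R\ge\bar r\ge(1-3\zeta)R^*$. □

### 7.4. Corollaries 1 and 2: asymptotic power

*Proof of Corollary 1.* Mix a nearly optimal function in (1) with a small amount of a strictly feasible one. By concavity, this gives a strictly feasible $g$ with $\int F(g(x)\mid x)\,d\mathbb P^X>\Pi(\alpha)-\epsilon/2$. Strict feasibility makes this integral positive.

Average $g$ over dyadic cubes and round the values. This gives functions $g_L$ in the stated classes with $g_L\to g$ in $L^1(\mathbb P^X)$. Put $\pi_\lambda(x)=(1-F(\lambda\mid x))/(1-\lambda)$. By concavity $\pi_\lambda\le1$, and $\pi_\lambda\to\pi_0$ as $\lambda\to1$. Bounded convergence shows that, for all large $L$,

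$$\int\pi_\lambda g_L\,d\mathbb P^X<\alpha^*\!\int F(g_L(x)\mid x)\,d\mathbb P^X,\qquad(1-3\zeta)\!\int F(g_L(x)\mid x)\,d\mathbb P^X>\Pi(\alpha)-\epsilon.$$

Fix such an $L$. Then $|\mathcal T|$ is bounded. By condition 1, for each function in the class, the bounded variables $N_S(t)/m$ and $V_S(t)/m$ converge in probability, and their means converge too. The limits are the same for $D$ and $D^\circ$. Hence $g_L$ is eventually feasible in (4), and

$$\liminf R^*/m\ge\int F(g_L(x)\mid x)\,d\mathbb P^X>0.$$

In particular $G$ is bounded and $\gamma\to0$. For each fixed $\delta$, the dataset $D^\circ$ is typical with probability tending to one.

By Lemma 2, for each fixed $B$, we have $\varepsilon_i\to0$ uniformly over the indices with $\kappa_i\le B$. Tightness gives $m^{-1}\sum_i\varepsilon_i\to0$. The right side of (5) therefore has limit superior $O(\delta)$. Since $\delta$ is arbitrary, the claim follows. □

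*Proof of Corollary 2.* Let $Y=\sum_jY_j$, where $Y_j\in[0,1]$ is a function of the $j$-th p-value. Apply Hölder's inequality across the $d$ classes, as in [18]. For all real $u$,

$$\mathbb Ee^{uY/d}\le\exp\{(e^u-1)\,\mathbb EY/d\}.$$

The Chernoff bound then gives, for $y\ge\mathbb EY$ and $0<\delta\le1$,

$$\mathbb P[|Y-\mathbb EY|>\delta y]\le2e^{-\delta^2y/(3d)}.\tag{7}$$

Put $\ell=\log(m|\mathcal T|)$, $a_m=R^*/(d\ell^5)\to\infty$, and $\delta=a_m^{-1/4}\ell^{-2}$. The second term of (5) is $O(\delta\ell^2)\to0$.

Apply (7) to $N_{D^\circ}(t)$ and $(1-\lambda)V_{D^\circ}(t)$. For a constant $c>0$, the probability that $D^\circ$ is not typical is at most $4|\mathcal T|\exp(-c\,a_m^{1/2}\ell)$. This decays faster than any power of $m$. Lemma 2 and conditions 2 and 4 give $\varepsilon_i=O(m^{-2})$ uniformly in $i$.

Finally, the map $x\mapsto x-\frac\zeta4(x\vee R^*)$ is increasing. So condition 3, together with (7) for $N_D(t)$ and with $\zeta/4$ in place of $\delta$, gives $\gamma\to0$. □

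### 7.5. Theorem 3: separation

Note that $\log J=s\log s$ and $\theta\to0$.

*(a)* Take $\lambda=\eta=0$, $h=\lceil n^{3/4}\rceil$ and $\nu=\delta_1$. The learner scores each stratum by its total number of ones in group 1 minus that in group 0. It gives weight $J$ to every feature in the highest-scoring stratum, and zero elsewhere.

Fix a signal $i$. Since $\kappa_i=O(\log s)$, matching succeeds with probability tending to one by Lemma 2. The selection uses only feature $i$, so on success all other features have their ordinary distribution in the pilot.

Put $y=(1.2\,ks\log J)^{1/2}$. By Hoeffding's inequality, the probability that some null stratum scores at least $y$ is at most $Je^{-y^2/(ks)}=J^{-0.2}$. In the signal stratum, the features other than $i$ contribute a sum with variance at most $ks$ and mean

$$2\theta k(s-1)=\big((1.5+o(1))\,ks\log J\big)^{1/2}.$$

The template for feature $i$ contributes a term with mean zero and variance at most $k$. By Chebyshev's inequality, the signal stratum scores above $y$ with probability tending to one. The threshold for $H_i$ is then $\alpha/s$.

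Let $A_l$ be the number of ones of feature $i$ in group $l$ of the full data. Serfling's inequality [24] states that the sum of $n$ draws without replacement from $2n$ numbers in $[0,1]$ exceeds its mean by at least $x\ge0$ with probability at most $e^{-4x^2/(n+1)}$. Since $A_1-A_0=2n\theta(1+o_{\mathbb P}(1))$, with probability tending to one,

$$P_i\le e^{-(A_1-A_0)^2/(n+1)}\le s^{-1.4}\le\alpha/s.$$

*(b)* For one feature, the likelihood ratio of signal to null has null second moment $(1+4\theta^2)^{2n}\le s^3$. So every event $E$ concerning that feature satisfies

$$\mathbb P_{\rm signal}[E]\le s^{3/2}\,\mathbb P_{\rm null}[E]^{1/2}.\tag{8}$$

Let $E_0$ be the event that all signal p-values exceed $s^{-7}$. By (8), $\mathbb P[E_0]\ge1-1/s$. Put $\epsilon=s^7/J\to0$. Averaging over the signal stratum,

$$\mathbb P[P_j\le u,\ E_0]\le u+\mathbf 1\{u>s^{-7}\}/J\le(1+\epsilon)u.$$

Replace the whole p-value vector by $(1,\dots,1)$ outside $E_0$, and also, independently, with probability $\epsilon$. All coordinates of the new vector are super-uniform. It is therefore a permitted global null, on which the procedure makes a rejection with probability at most $\alpha$. The two vectors differ with probability at most $1/s+\epsilon$, which proves (b).

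*(c)* Under the signal, the log likelihood ratio of one observation has mean $(2+o(1))\theta^2$ and variance $O(\theta^2)$.

Suppose first that $n_1\ge n/2$. The log likelihood ratio of the test data for one signal has mean at most $(0.75+o(1))\log s$ and variance $O(\log s)$. So the ratio exceeds $s^{0.9}$ with probability $o(1)$. Given the training data, signal $j$ is thus rejected with probability at most $o(1)+s^{0.9}t_j$. The power is at most $o(1)+\alpha s^{-0.1}$.

Now suppose that $n_1<n/2$. Let $\mathbb P_x$ be the law with signal stratum $x$, and $\mathbb P_0$ the law with no signal. Under $\mathbb P_x$, the log likelihood ratio of the training data has mean at most $(0.75+o(1))\log J$ and variance $O(\log J)$. So the ratio exceeds $J^{0.8}$ with probability $o(1)$.

Let $E_x$ be the event that the thresholds in stratum $x$ sum to more than $J^{-0.1}$. At most $J^{0.1}$ of these events can occur together. Hence

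$$\frac1J\sum_x\mathbb P_x[E_x]\le o(1)+\frac{J^{0.8}}J\sum_x\mathbb P_0[E_x]\le o(1)+J^{-0.1}.$$

Outside $E_x$, inequality (8) bounds each signal's rejection probability by $s^{3/2}J^{-0.05}\to0$. □

## Appendix A: Two-sample t-tests

Let $Q_0,Q_1$ be Gaussian with a common unknown covariance $\Sigma$. The matrix may be singular, but its diagonal is positive. Let $P_i$ be the ordinary t-test p-value. Here a rotation of the subjects, as in rotation tests [19], replaces matching, and no binning is needed.

Remove the overall mean and change basis. The data become an $m\times N$ matrix $Y$, with $N=2n-1$, whose columns are independent with laws $\mathcal N(e_v\mu,\Sigma)$. Here $e\in\mathbb R^N$ is a known unit vector, and $H_i$ states that $\mu_i=0$.

For $2\le k<n$, the centered pilot $D^\circ$ has the same form. It has $N'=2k-1$ columns, a unit vector $e'$, and $\rho\mu$ in place of $\mu$, where $\rho=\sqrt{k/n}$.

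Let $y$ be row $i$ of $Y$. Draw $u$ uniformly from the unit sphere of $\mathbb R^N$, and let the template $y'$ be the first $N'$ coordinates of $\|y\|u$. Repeat until the t-test p-value of $y'$ exceeds $\lambda$. Declare success if

$$(1-\rho^2)(\|y\|^2-\|y'\|^2)\ge(e^\top y-\rho\,e'^\top y')^2.\tag{9}$$

Condition (9) says that the Gram matrix of $(e,y)$ minus that of $(\rho e',y')$ is positive semidefinite. Since $N-N'\ge2$, we can append coordinates to $\rho e'$ and $y'$ so that the extended pair has the Gram matrix of $(e,y)$. An orthogonal map then carries $(e,y)$ to the extended pair. Its first $N'$ rows form a matrix $O$, depending only on $(y,y')$, with

$$OO^\top=I,\qquad Oe=\rho e',\qquad Oy=y'.$$

Set $D^{(i)}=YO^\top$.

**Proposition 1.** *With this construction in place of Algorithm 1, the conclusions of Lemma 1 and Theorem 1 hold for every $m$, $\mu$ and $\Sigma$.*

*Proof.* Let $\mu_i=0$ and put $a=\Sigma_{\cdot i}/\Sigma_{ii}$. Gaussian regression gives

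$$Y=\mu e^\top+ay^\top+\Xi,$$

where $\Xi$ is independent of $y$ and has i.i.d. $\mathcal N(0,\Sigma-\Sigma_{ii}aa^\top)$ columns. On success,

$$D^{(i)}=\rho\mu e'^\top+ay'^\top+\Xi O^\top.$$

Given $(y,y')$, the columns of $\Xi O^\top$ are i.i.d. with the same law as those of $\Xi$. On failure, define $\widetilde D^{(i)}$ by the same formula with fresh noise. In both cases, the law of $\widetilde D^{(i)}$ given $(y,y')$ is that of $D^\circ$ given that its row $i$ equals $y'$.

The p-value $P_i$ is a function of $y/\|y\|$, which is independent of $(\|y\|,y')$. So $P_i$ is independent of $\widetilde D^{(i)}$, which gives Lemma 1(a).

Before acceptance, $y'\sim\mathcal N(0,\Sigma_{ii}I)$, which is the law of row $i$ of $D^\circ$. Given $\|y\|$, it is accepted with probability exactly $1-\lambda$. This gives Lemma 1(b) with equality. The proof of Theorem 1 uses only these two properties. □
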